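\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\vp}{\bm{\varphi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}
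\title{The minimax cost of an unknown error spectrum in time-domain generalized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear model with stationary errors, the best linear unbiased estimator (BLUE) depends on the error spectrum, which feasible generalized least squares (FGLS) replaces by an estimate. Classical theory shows that nothing is lost to first order if the number of regressors is fixed, the design is regular, and the number of estimated lags grows slowly. We determine the loss for arbitrary designs of any dimension. With $T$ observations, $d$ regressors, and Gaussian errors whose spectrum has smoothness $s$, the minimax ratio of the mean squared error to the variance of the BLUE exceeds one by a quantity of exact order $T^{-2s/(2s+1)}+(d/T)^{2s}$. A bias-corrected autoregressive FGLS estimator attains this rate, and attains it in probability for linear processes with four moments. Among orders $N=o(T/\log T)$, the uncorrected estimator is efficient for all designs and error processes if and only if $N\to\infty$ and $Nd=o(T)$. Its $t$-ratio is then asymptotically normal when the leverages vanish. At the cost of one more logarithm, the order may be chosen from the data by any rule that does not underfit.
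\end{abstract}

\section{Introduction}

Let $\X\in\mathbb{R}^{T\times d}$ be a non-random matrix of rank $d<T$, and suppose that we observe
\[
\y=\X\bb+\bu .
\]
Here $\bu^\top=(U_1,\dots,U_T)$ is a stretch of a centered, covariance stationary sequence with autocovariances $\gamma_j$ and spectral density $f_u$. Put $\bS=\E(\bu\bu^\top)$. The BLUE of $\bb$, and its variance in a direction $\bc\ne\mb{0}$, are
\[
\bb^*=(\X^\top\bS^{-1}\X)^{-1}\X^\top\bS^{-1}\y,\qquad \sigma_{\bc}^2=\bc^\top(\X^\top\bS^{-1}\X)^{-1}\bc .
\]
Each of $\X$, $d$, and $\bc$ may change with $T$.

Since $\bS$ is unknown, it is usual to fit an autoregression to the ordinary least squares (OLS) residuals. Let $\mb{P}$ be the orthogonal projection onto the columns of $\X$, and let $\M=\I-\mb{P}$. Let $\mb{B}$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Put $\mb{A}_0=\I$ and $\mb{A}_j=\mb{B}^j+(\mb{B}^j)^\top$ for $j\ge1$, so that $\bS=\sum_{j<T}\gamma_j\mb{A}_j$. For an order $N\ge1$, the vector $\bg=(\gamma_0,\dots,\gamma_N)^\top$ is estimated by $\hat{\bg}$, where
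\[
\hat\gamma_j=T^{-1}\y^\top\M\mb{B}^j\M\y .
\]
Residual autocovariances are biased. Following \citet{Worsley2002}, we also consider the corrected vector
\begin{equation}
\check{\bg}=\mb{K}^{-1}\hat{\bg},\qquad K_{jl}=T^{-1}\tr(\M\mb{B}^j\M\mb{A}_l),\quad 0\le j,l\le N. \label{eq:corr}
\end{equation}
For $n\le N$, let $\W_n(\g)$ be the inverse of the $T\times T$ covariance matrix of the autoregression of order $n$ whose first autocovariances are $g_0,\dots,g_n$. This is the Yule--Walker fit to $\g$. The ordinary and the corrected FGLS estimators are obtained by putting $\g=\hat{\bg}$ and $\g=\check{\bg}$ in
\begin{equation}
\tilde{\bb}_n(\g)=\left[\X^\top\W_n(\g)\X\right]^{-1}\X^\top\W_n(\g)\y . \label{eq:fgls}
\end{equation}
We call an estimator $\tilde{\bb}$ \emph{efficient} if $\bc^\top(\tilde{\bb}-\bb^*)/\sigma_{\bc}\to0$ in probability for every sequence of directions $\bc$.

\citet{Hannan1963} and \citet{Amemiya1973} proved the efficiency of frequency-domain and autoregressive FGLS estimators, respectively. They take $d$ to be fixed, impose the design conditions of \citet{Grenander1954}, and let the number of lags grow slowly. \citet{Nguyen2019} returned to the time-domain estimator and showed that it shares the normal limit of the frequency-domain estimator of \citet{Hannan1973}, for a wide class of non-random and possibly misspecified weights. Estimated weights are covered there only for autoregressions of fixed order. These results do not say how many regressors or lags FGLS can bear, or how close to the BLUE any procedure can come. We address these questions without conditions on the design.

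Our main result, Theorem~\ref{thm:minimax}, concerns errors for which $\sum_j j^s|\gamma_j|$ is bounded. It shows that the best attainable distance from the BLUE, in units of its standard deviation and in the worst case over designs, has exact order
\begin{equation}
\varepsilon_T=T^{-s/(2s+1)}+(d/T)^s . \label{eq:rate}
\end{equation}
For Gaussian errors, the minimax relative excess of mean squared error has exact order $\varepsilon_T^2$. Thus, up to $T^{2s/(2s+1)}$ regressors cost no more in rate than a single one, and uniform efficiency is possible if and only if $d=o(T)$. The corrected estimator attains (\ref{eq:rate}). Theorem~\ref{thm:iff} shows that, among orders $N=o(T/\log T)$, the ordinary estimator is always efficient precisely when $N\to\infty$ and $Nd=o(T)$. Theorem~\ref{thm:data} allows the order to depend on the data.

The difficulty is that the weight is computed from the very errors that it multiplies. Consistency of the weight in operator norm does not resolve this, because $\|\bu\|$ has order $T^{1/2}$. Nor does a short Taylor expansion, because $\sum_j|\hat\gamma_j-\gamma_j|$ is typically of order at least $N/T^{1/2}$, which may diverge. We expand the estimator to a degree of order $\log T$, and bound all terms by one counting argument (Lemma~\ref{lem:moment}). That argument sees the design only through Euclidean norms, which is why the design may be arbitrary.

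We now describe the closest earlier work. For fixed $d$, \citet{Rothenberg1984} gave higher-order expansions for FGLS with parametric covariances. \citet{XiaoPhillips1998} gave expansions for Hannan's estimator, which exhibit the bias and variance trade-off behind the first term of (\ref{eq:rate}). These expansions concern particular estimators. We know of no earlier lower bound over all estimators in this problem, nor of a result containing the second term. Minimax study of a second-order term appears, for partially linear models, in \citet{GolubevHardle2000}.

The theory of long autoregressions descends from \citet{Berk1974}, who requires $N^3=o(T)$. \citet{Kapetanios2016} and \citet{Perron2026} use long autoregressions for FGLS with a fixed number of stochastic regressors. \citet[Thm.~3]{Cheng2015} let the dimension grow, and estimate $\bS^{-1}$ from residuals when $d\asymp T^{1/4}$ and $N^2d=o(T)$. Without regressors, \citet{XiaoWu2012} obtain operator norm consistency of banded autocovariance matrices for nearly linear bandwidths. The step from such consistency to efficiency is singled out as a hard one by \citet{Bai2021}, who handle it in panels through a high-level condition. Data-dependent bandwidths and orders are treated by \citet{Robinson1991} and \citet{Kuersteiner2005}.

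Section~2 contains the theorems and their proofs. Section~3 discusses the assumptions and carries the method over to other weights, including Hannan's. The Appendix collects the supporting lemmas.

\section{Main results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $|\g|_1=\sum_j|g_j|$. For a random variable, $\|Y\|_p=(\E|Y|^p)^{1/p}$. The coordinate vectors are $\mb{e}_0,\mb{e}_1,\dots$, and $\iota=\sqrt{-1}$. Let $L\ge3$ and $s>0$ be constants, and consider the following assumptions.

\begin{description}
\item[{[Err1]}] $U_t=\sum_{i\in\mathbb{Z}}\theta_iE_{t-i}$, where the $E_t$ are independent, $\E E_t=0$, $\E E_t^2=1$, and $\E E_t^4\le L$. Moreover, $\sum_i|\theta_i|\le L$ and $|\sum_i\theta_i\mathrm{e}^{-\iota i\omega}|\ge1/L$ for all $\omega$.
\item[{[Err2]}] $\sum_{j\ge1}j^s|\gamma_j|\le L$.
\end{description}

We say that the errors are Gaussian if the $E_t$ are standard normal. Under [Err1], the function $2\pi f_u$ and the eigenvalues of $\bS$ lie in $[L^{-2},L^2]$. Constants $C$ may change from line to line. They never depend on $T$, $N$, $d$, $\X$, $\bc$, or $\bb$, and the symbols $O_{\PP}$ and $o_{\PP}$ are uniform in $\X$, $\bc$, and $\bb$. Under [Err2], constants and bounds are also uniform over the error processes with given $L$ and $s$.

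We need a formula for $\W_n$ that makes sense for complex $\g$. Let $\bm{\Gamma}_n(\g)=(g_{|i-j|})_{i,j=0}^n$ and
\[
\mb{v}_n(\g)=(v_{n0},\dots,v_{nn})^\top=\bm{\Gamma}_n(\g)^{-1}\mb{e}_0 .
\]
Let $\mb{V}_n$ be the $T\times T$ matrix whose $(t,t-i)$ entry is $v_{mi}$ for $0\le i\le m=\min(n,t-1)$, and whose other entries vanish. Let $\mb{D}_n$ be its diagonal part. The prediction error decomposition gives
\begin{equation}
\W_n(\g)=\mb{V}_n^\top\mb{D}_n^{-1}\mb{V}_n, \label{eq:chol}
\end{equation}
which we adopt as the definition. To make (\ref{eq:fgls}) always meaningful, we replace it by OLS unless $\W_n(\g)$ exists and is positive definite with condition number at most $T$. The partial autocorrelations of the errors are $\alpha_n=-v_{nn}/v_{n0}$, evaluated at the true autocovariances. Put
\[
\tau_n=\sum_{j>n}|\alpha_j| .
\]
By Lemma~\ref{lem:ar}, $\tau_n\to0$ under [Err1], and $\tau_n\le Cn^{-s}$ if [Err2] also holds.

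Our statements are unaffected by a linear change of $\bb$ or a rescaling of $\bc$. In proofs, we therefore take $\X^\top\X=\I$ and $\|\bc\|=1$, so that $1/L\le\sigma_{\bc}\le L$. For symmetric $\W$, put
\[
\vp(\W)=\W\X(\X^\top\W\X)^{-1}\bc .
\]
The estimate of $\bc^\top\bb$ with weight $\W$ is $\vp(\W)^\top\y=\bc^\top\bb+\vp(\W)^\top\bu$. The map $\vp$ is bounded and Lipschitz on any set where $\|\W\|$ and $\|(\X^\top\W\X)^{-1}\|$ are bounded. OLS corresponds to $\z=\X\bc$ and the BLUE to $\vp^*=\vp(\bS^{-1})$. Since $\X^\top\vp(\W)=\bc$ and $\M\bS\vp^*=\mb{0}$,
\begin{equation}
\X^\top(\z-\vp^*)=\mb{0},\qquad\|\z-\vp^*\|\ge L^{-2}\|\M\bS\z\| . \label{eq:gap}
\end{equation}

Our first result applies to any symmetric weight $\W(\g)$, $\g\in\mathbb{C}^{N+1}$, that satisfies the following conditions for some constants $C_0,\delta>0$.

\begin{description}
\item[{[Wgt1]}] $\W(\bg)$ is real, with eigenvalues at least $1/C_0$. On the ball $|\g-\bg|_1<\delta$, the map $\W$ is holomorphic and $\|\W(\g)\|\le C_0$.
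\item[{[Wgt2]}] There is a linear map $\cT$ into square matrices of order at most $T$, with $\|\cT(\h)\|\le2|\h|_1$, such that $\W$ is holomorphic and $\|\W(\g)\|\le C_0T$ on the larger set $\|\cT(\g-\bg)\|<2\delta$.
\end{description}

\begin{lem}\label{lem:plug}
Under [Err1], [Wgt1], and [Wgt2], there is a $\kappa>0$ with the following property. Suppose that $N\log T=o(T)$ and $Nd\le\kappa T$. Let $\hat\g$ be $\hat{\bg}$ or $\check{\bg}$, and let $\bar\g=\E\hat\g$. Then $\|\W(\bar\g)-\W(\bg)\|\le1/(4C_0)$, $\|\W(\hat\g)-\W(\bar\g)\|=o_{\PP}(1)$, and
\[
\left[\vp(\W(\hat\g))-\vp(\W(\bar\g))\right]^\top\bu=O_{\PP}\big(\sqrt{N/T}\big).
\]
\end{lem}

\begin{proof}
By the Schwarz lemma, we may decrease $\delta$ so that $\|\W(\g)-\W(\bg)\|\le1/(4C_0)$ on the ball of [Wgt1]. Any matrix $\W$ within $1/(2C_0)$ of $\W(\bg)$ has $\|(\X^\top\W\X)^{-1}\|\le2C_0$. Hence $\bm{\Phi}(\g)=\vp(\W(\g))$ is holomorphic and bounded on the ball. For small $\kappa$, Lemma~\ref{lem:dec} gives $|\bar\g-\bg|_1\le\delta/2$, which proves the first claim. It also gives
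\[
\h:=\hat\g-\bar\g=\bm{\xi}+\bm{\rho},\qquad\E\varrho^2\le CN/T,\quad\text{where }\varrho=\sqrt{N+1}\,\|\bm{\rho}\| .
\]

Let $F$ be a bounded holomorphic map from the ball into a finite-dimensional normed space. Let $F^{(r)}$ be its $r$th derivative at $\bar\g$ divided by $r!$, viewed as a symmetric $r$-linear form. Apply Cauchy's inequality to the coefficient of $\zeta_1\cdots\zeta_r$ in $F(\bar\g+\sum_i\zeta_i\mb{e}_{j_i})$, on the polydisc $|\zeta_i|<\delta/(2r)$. This gives
\begin{equation}
\big\|F^{(r)}[\mb{e}_{j_1},\dots,\mb{e}_{j_r}]\big\|\le\frac{(2r/\delta)^r}{r!}\sup\|F\|\le C^r. \label{eq:coef}
\end{equation}
We write $F^{(r)}[\h^r]$ when all arguments equal $\h$, and we put $r_*=\lceil3\log_2T\rceil$.

\emph{Step 1: terms of degree at most $r_*$.} Let $|\cdot|$ be any seminorm, possibly random. Expand $\h=\bm{\xi}+\bm{\rho}$, and apply the Cauchy--Schwarz inequality in the coordinates of $\bm{\rho}$, to get
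\begin{equation}
\big|F^{(r)}[\h^r]\big|\le\sum_{q=0}^r\binom rq\varrho^qY_{rq},\qquad
Y_{rq}^2=\frac{1}{(N+1)^{q}}\sum_{j_1,\dots,j_q=0}^N\big|F^{(r)}[\bm{\xi}^{r-q},\mb{e}_{j_1},\dots,\mb{e}_{j_q}]\big|^2 . \label{eq:binom}
\end{equation}
Suppose first that $F$ takes values in $\mathbb{C}^T$ and that $|\w|=|\w^\top\bu|$. Expand each square. Then (\ref{eq:coef}) and Lemma~\ref{lem:moment}, with $n=2(r-q)$, give
\begin{equation}
\|Y_{rq}\|_2\le C^r(rN/T)^{(r-q)/2},\qquad 1\le r\le r_* . \label{eq:vec}
\end{equation}
When $q=r$, this is just the bound $\|\w^\top\bu\|_2\le L\|\w\|$.

Suppose next that the values of $F$ are square matrices of order at most $T^2$, and that $|\cdot|$ is the operator norm. Let $\mb{Z}$ be one of the matrices in $Y_{rq}$, with $q<r$. Fix an integer $p_0\ge1$ and let $p=p_0\lceil(\log T)/(r-q)\rceil$. Then $\|\mb{Z}\|^{2p}\le\tr[(\mb{Z}\mb{Z}^*)^p]$. The trace is a sum over $j_1,\dots,j_n$ of products $\xi_{j_1}\cdots\xi_{j_n}$, with $n=2(r-q)p=O(\log T)$ and with coefficients bounded by $T^2C^{2rp}$. Since $T^{1/p}\le\mathrm{e}^{r}$, Lemma~\ref{lem:moment} gives
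\begin{equation}
\|Y_{rq}\|_{2p_0}\le C^r(N\log T/T)^{(r-q)/2},\qquad 1\le r\le r_*, \label{eq:mat}
\end{equation}
where $C$ depends on $p_0$. The case $q=r$ follows from (\ref{eq:coef}).

The event $\varrho\le A\sqrt{N/T}$ has probability at least $1-C/A^2$. In the vector case, the expectation of $|F^{(r)}[\h^r]|$ on this event is at most $x_r^r$, where $x_r=C(A+\sqrt r)\sqrt{N/T}$. For large $T$ and all $r\le r_*$, we have $x_r\le1/2$, and so $x_r^r\le\sqrt r\,2^{1-r}x_1$. The matrix case is the same, with $\sqrt{\log T}$ in place of $\sqrt r$. In the two cases, respectively, we obtain
\begin{equation}
\sum_{r=1}^{r_*}\big|F^{(r)}[\h^r]^\top\bu\big|=O_{\PP}\big(\sqrt{N/T}\big),\qquad\sum_{r=1}^{r_*}2^r\big\|F^{(r)}[\h^r]\big\|=o_{\PP}(1). \label{eq:sums}
\end{equation}

\emph{Step 2: the weight.} Taking $F(\g)=\cT(\g-\bg)$ in (\ref{eq:sums}) gives $\|\cT(\h)\|=o_{\PP}(1)$. When $\|\cT(\h)\|<\delta/4$, [Wgt2] shows that $\zeta\mapsto\W(\bar\g+\zeta\h)$ is holomorphic and bounded by $C_0T$ for $|\zeta|\le4$. Its Taylor coefficients $\W^{(r)}[\h^r]$ then have norm at most $C_0T4^{-r}$. Therefore
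\begin{equation}
\sup_{|\zeta|\le2}\|\W(\bar\g+\zeta\h)-\W(\bar\g)\|\le\sum_{r=1}^{r_*}2^r\big\|\W^{(r)}[\h^r]\big\|+C_0T2^{-r_*}=o_{\PP}(1). \label{eq:disc}
\end{equation}
Taking $\zeta=1$ proves the second claim.

\emph{Step 3: the estimator.} Let $\mathcal{E}$ be the event that $\|\cT(\h)\|<\delta/4$ and that the middle expression in (\ref{eq:disc}) is below $1/(4C_0)$. Its probability tends to one. On $\mathcal{E}$, the map $\zeta\mapsto\bm{\Phi}(\bar\g+\zeta\h)$ is holomorphic and bounded by $C$ for $|\zeta|\le2$. Hence
\begin{equation}
\big|[\bm{\Phi}(\hat\g)-\bm{\Phi}(\bar\g)]^\top\bu\big|\le\sum_{r=1}^{r_*}\big|\bm{\Phi}^{(r)}[\h^r]^\top\bu\big|+CT^{-3}\|\bu\| . \label{eq:final}
\end{equation}
Since $\E\|\bu\|^2\le L^2T$, the last claim follows from (\ref{eq:sums}).
\end{proof}

By Lemma~\ref{lem:ar}, the weights $\W_1,\dots,\W_N$ satisfy [Wgt1] and [Wgt2] with common constants. From now on, $\kappa$ denotes the corresponding constant of Lemma~\ref{lem:plug}.

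\begin{thm}\label{thm:rates}
Assume [Err1], $N\log T=o(T)$, and $Nd\le\kappa T$. Then
\begin{align}
\frac{\bc^\top[\tilde{\bb}_N(\hat{\bg})-\bb^*]}{\sigma_{\bc}}&=O_{\PP}\bigg(\sqrt{\frac NT}+\tau_N+\frac{Nd}{T}\bigg),\label{eq:plain}\\
\frac{\bc^\top[\tilde{\bb}_N(\check{\bg})-\bb^*]}{\sigma_{\bc}}&=O_{\PP}\bigg(\sqrt{\frac NT}+\tau_N+\frac{Nd}{T}\sum_{j>N}|\gamma_j|\bigg).\label{eq:corrected}
\end{align}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:plug}, with probability tending to one, $\W_N(\hat\g)$ is positive definite with bounded condition number, so the fallback to OLS is not used. By the same lemma, replacing $\hat\g$ by $\bar\g$ changes the estimate by $O_{\PP}(\sqrt{N/T})$. What remains is $[\vp(\W_N(\bar\g))-\vp^*]^\top\bu$. This has mean zero, and by Lemma~\ref{lem:ar} its standard deviation is at most
\begin{equation}
C\|\W_N(\bar\g)-\bS^{-1}\|\le C(\tau_N+|\bar\g-\bg|_1). \label{eq:bias}
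\end{equation}
Lemma~\ref{lem:dec} bounds $|\bar\g-\bg|_1$ in both cases.
\end{proof}

Let $\hat b_{\mathrm{opt}}=\bc^\top\tilde{\bb}_N(\check{\bg})$, with
\begin{equation}
N=\big\lfloor\min\big(T^{1/(2s+1)},\,\kappa T/d\big)\big\rfloor . \label{eq:order}
\end{equation}
If this number is zero, let $\hat b_{\mathrm{opt}}$ be the OLS estimate of $\bc^\top\bb$.

\begin{thm}\label{thm:minimax}
Fix $s>0$ and $L\ge3$, and let the errors range over the processes that satisfy [Err1] and [Err2]. There is a constant $C$ such that the following hold for all large $T$ and all $1\le d<T$, where $\X$ ranges over the full-rank designs with at most $d$ columns.
\begin{enumerate}
\item[(a)] With the infimum taken over all estimators,
\[
C^{-1}\varepsilon_T^2\le\sup_{\X,\bc}\ \inf_{\hat b}\ \sup_{\bb,\ \text{Gaussian errors}}\left[\frac{\E(\hat b-\bc^\top\bb)^2}{\sigma_{\bc}^2}-1\right]\le C\varepsilon_T^2 .
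\]
The upper bound is attained by $\hat b_{\mathrm{opt}}$.
\item[(b)] Without normality, $(\hat b_{\mathrm{opt}}-\bc^\top\bb^*)/\sigma_{\bc}=O_{\PP}(\varepsilon_T)$ uniformly. There are $\X$ and $\bc$ for which every estimator $\hat b$ satisfies
\[
\sup_{\bb,\ \text{errors}}\PP\big(|\hat b-\bc^\top\bb^*|\ge C^{-1}\varepsilon_T\sigma_{\bc}\big)\ge1/8 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} If $d>\kappa T$, then $\varepsilon_T\ge\kappa^s$, and OLS meets both bounds because its variance is at most $L^4\sigma_{\bc}^2$. Otherwise, (\ref{eq:order}) gives $\sqrt{N/T}+N^{-s}\le C\varepsilon_T$, and the upper bound in (b) is (\ref{eq:corrected}).

For (a), we revisit the proof of Lemma~\ref{lem:plug}. For Gaussian errors, Lemma~\ref{lem:dec} involves no truncation, so the coordinates of $\bm{\xi}$ and $\bm{\rho}$ are Gaussian polynomials of degree two. Lemma~\ref{lem:hyper} gives $\|\varrho\|_p\le Cp\sqrt{N/T}$ for $p\ge2$. In the vector case, it also gives $\|Y_{rq}\|_4\le3^{r+1}\|Y_{rq}\|_2$. Combine these facts with (\ref{eq:binom})--(\ref{eq:mat}) and H\"older's inequality. For $r\le r_*$ and each fixed $p$, we get
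\[
\big\|\bm{\Phi}^{(r)}[\h^r]^\top\bu\big\|_2\le\big(Cr\sqrt{N/T}\big)^r,\qquad
\Big(\E\big\|\W_N^{(r)}[\h^r]\big\|^p\Big)^{1/p}\le\big(C_p\sqrt{N/T}\log T\big)^r .
\]
The second bound, with $r=1$, also holds for $\cT(\h)$. Since $N/T\le T^{-2s/(2s+1)}$, Markov's inequality shows that $\PP(\mathcal{E}^c)$ decreases faster than any power of $T$. On $\mathcal{E}^c$, the limit on the condition number gives $|\hat b_{\mathrm{opt}}-\bc^\top\bb^*|\le CT\|\bu\|$, so this event contributes $O(1/T)$ to the second moment. On $\mathcal{E}$, we use (\ref{eq:final}) and (\ref{eq:bias}). Together, these give
\[
\E(\hat b_{\mathrm{opt}}-\bc^\top\bb^*)^2\le C(N/T+N^{-2s})\le C\varepsilon_T^2 .
\]
The difference $\hat b_{\mathrm{opt}}-\bc^\top\bb^*$ is a function of $\M\y$, which is independent of $\bc^\top\bb^*$ because $\M\bS\vp^*=\mb{0}$. The mean squared error is therefore $\sigma_{\bc}^2$ plus this second moment.

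\emph{Lower bounds: two covariance matrices.} We construct two error processes that have different BLUEs but nearly the same residual distribution. Fix an integer $p>(s+1)/2$. For an integer $1\le m\le T/2$, put $k=T/m$ and
\[
\psi(j)=\bigg|\frac1m\sum_{l=0}^{m-1}\mathrm{e}^{\iota\pi lj/T}\bigg|^{2p}=\left[\frac{\sin(\pi mj/(2T))}{m\sin(\pi j/(2T))}\right]^{2p}.
\]
Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we have $\psi(j)\le\min\{1,(k/j)^{2p}\}$ for $1\le j<T$, and $\psi(j)\ge(2/\pi)^{2p}$ for $1\le j\le k$. For a small constant $a>0$, let $g_j=ak^{-s-1}\psi(j)$ for odd $j$ with $1\le j<T$, and let $g_j=0$ for all other $j\ge0$. Then
\[
\sum_jj^sg_j\le Ca,\qquad\sum_jg_j^2\le Ca^2k^{-2s-1}.
\]
Put $\mb{G}=\sum_jg_j\mb{A}_j$, $\bS_0=\I$, and $\bS_1=\I+\mb{G}$. Take $a$ so small that $\sum_jj^sg_j\le1/4$. Both matrices then come from Gaussian processes that satisfy [Err1] and [Err2]. For $\bS_1$, take the $\theta_i$ to be the Fourier coefficients of $(1+2\sum_jg_j\cos j\omega)^{1/2}$; the binomial series shows that $\sum_i|\theta_i|\le2$.

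Let $\z$ and $\z^\circ$ be the indicators of the even and the odd times, scaled to unit length. The designs below vanish at odd times and have $\z$ in their span. We choose $\bc$ so that $\X\bc=\z$. Since $\M\z^\circ=\z^\circ$,
\[
\|\M\bS_1\z\|\ge\z^{\circ\top}\mb{G}\z\ge\frac2T\sum_j(T-j)g_j\ge\sum_{j\le k/2}g_j\ge C^{-1}ak^{-s}.
\]
Let $\vp^*$ be computed under $\bS_1$. By (\ref{eq:gap}), $\varsigma:=\|\z-\vp^*\|\ge C^{-1}ak^{-s}$.

\emph{Lower bounds: two designs.} For the first design, take $\X=\z$ and $m=\lfloor T^{2s/(2s+1)}\rfloor$. Then $k^{-s}\asymp T^{-s/(2s+1)}$ and
\[
\|\M\mb{G}\M\|_{\mathrm F}^2\le2T\sum_jg_j^2\le Ca^2 .
\]
For the second design, suppose that $d\ge2p$ and take $m=\lfloor d/(2p)\rfloor$, so that $k^{-s}\asymp(d/T)^s$. Let $\X$ be an orthonormal basis for the span of the vectors
\[
1\{t\text{ even}\}\cos(\pi lt/T),\qquad1\{t\text{ even}\}\sin(\pi lt/T),\qquad0\le l\le p(m-1).
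\]
It has at most $2p(m-1)+1\le d$ columns. Since $\mb{G}$ contains only odd lags, $\mb{G}=\mb{G}_1+\mb{G}_1^\top$, where $\mb{G}_1$ keeps the entries in even rows and odd columns. The function $\psi$ is a trigonometric polynomial with frequencies $\pi l/T$, $|l|\le p(m-1)$. Hence every column of $\mb{G}_1$ lies in the span of $\X$, and $\M\mb{G}\M=\mb{0}$.

If $d<2p$, then the first term of $\varepsilon_T$ dominates, up to a constant. In all cases, therefore, one of the two designs satisfies
\[
\varsigma\ge C^{-1}a\varepsilon_T\qquad\text{and}\qquad\|\M\mb{G}\M\|_{\mathrm F}\le Ca .
\]

\emph{Lower bounds: conclusion.} Give $\bb$ the prior $\mathrm{N}(\mb{0},\lambda\I)$. Under $\bS_i$, the law of $\y$ is then $\PP_i=\mathrm{N}(\mb{0},\bS_i+\lambda\mb{P})$. Since $\|\mb{G}\|\le1/2$, the Kullback--Leibler divergence of $\PP_1$ from $\PP_0$ is at most
\[
\tfrac12\big\|(\I+\lambda\mb{P})^{-1/2}\mb{G}(\I+\lambda\mb{P})^{-1/2}\big\|_{\mathrm F}^2,
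\]
which tends to $\frac12\|\M\mb{G}\M\|_{\mathrm F}^2$ as $\lambda\to\infty$. By Pinsker's inequality, we can fix $a$ so that the total variation distance is at most $1/2$ for all large $\lambda$.

Let $b_0=\z^\top\y$ and $b_1=\vp^{*\top}\y$ be the two BLUEs. By (\ref{eq:gap}), $b_0-b_1\sim\mathrm{N}(0,\varsigma^2)$ under $\PP_0$, so $\PP_0(|b_0-b_1|\ge\varsigma/4)\ge3/4$. For any estimator $\hat b$, it follows that
\[
\PP_0(|\hat b-b_0|\ge\varsigma/8)+\PP_1(|\hat b-b_1|\ge\varsigma/8)\ge3/4-1/2 .
\]
One of the two terms is at least $1/8$. It is an average over $\bb$, so the lower bound in (b) follows.

Under $\bS_i$, the posterior mean of $\bc^\top\bb$ is
\[
b_{i\lambda}=\bc^\top(\X^\top\bS_i^{-1}\X+\lambda^{-1}\I)^{-1}\X^\top\bS_i^{-1}\y .
\]
As $\lambda\to\infty$, we have $b_{i\lambda}-b_i=O(\|\y\|/\lambda)\to0$ in probability, and the posterior variance tends to $\sigma_{\bc}^2$. The Bayes risk of $\hat b$ is the posterior variance plus $\E_i(\hat b-b_{i\lambda})^2$. For one value of $i$, it is therefore at least $\sigma_{\bc}^2+(\varsigma/16)^2/8-o(1)$. This proves the lower bound in (a).
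\end{proof}

We next show that the term $Nd/T$ in (\ref{eq:plain}) reflects a real limit of the ordinary estimator. Let $\hat\sigma_{\bc,n}^2=\bc^\top[\X^\top\W_n(\hat{\bg})\X]^{-1}\bc$ be the usual variance estimate.

\begin{thm}\label{thm:iff}
Let $N=N_T\ge1$ and $1\le d=d_T<T$, where $N\log T=o(T)$.
\begin{enumerate}
\item[(a)] Suppose that $N\to\infty$ and $Nd=o(T)$. Then $\tilde{\bb}_N(\hat{\bg})$ is efficient for every process satisfying [Err1] and every sequence of designs with at most $d$ columns. If also $\max_tP_{tt}\to0$, then
\[
\bc^\top[\tilde{\bb}_N(\hat{\bg})-\bb]\big/\hat\sigma_{\bc,N}\overset{\mathcal L}{\longrightarrow}\mathrm{N}(0,1).
\]
\item[(b)] If $N\not\to\infty$ or $Nd/T\not\to0$, then efficiency fails for some Gaussian process satisfying [Err1] and some such sequence of designs.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Efficiency follows from (\ref{eq:plain}). Lemma~\ref{lem:plug} and (\ref{eq:bias}) give $\|\W_N(\hat{\bg})-\bS^{-1}\|=o_{\PP}(1)$, so $\hat\sigma_{\bc,N}/\sigma_{\bc}\to1$ in probability. It remains to treat the BLUE. Write $\vp^*=\bS^{-1}\X\mb{a}$, where $\|\mb{a}\|\le L^2$. The $t$th entry of $\X\mb{a}$ is at most $L^2P_{tt}^{1/2}$ in modulus, and $\bS^{-1}$ has bounded absolute row sums by Lemma~\ref{lem:ar}. Hence $\vp^{*\top}\bu=\sum_tw_tE_t$, with $\sum_tw_t^2=\sigma_{\bc}^2$ and $\sup_t|w_t|\le C\max_tP_{tt}^{1/2}\to0$. Lyapunov's theorem applies.

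(b) Suppose first that $N$ is constant along a subsequence. Fix an odd $j>N$, let $U_t=E_t+E_{t-j}/2$ be Gaussian, and let the only regressor $\z$ be the unit-length indicator of the even times. Then $\W_N(\bg)$ is a multiple of $\I$. By Lemmas~\ref{lem:plug}, \ref{lem:ar}, and~\ref{lem:dec}, FGLS differs from OLS by $o_{\PP}(1)$. But $\|\M\bS\z\|=\|\mb{A}_j\z\|/2\to1$. By (\ref{eq:gap}), OLS differs from the BLUE by a normal variable whose variance is bounded away from zero.

Suppose next that $Nd/T$ is bounded away from zero along a subsequence. Let the errors be standard Gaussian white noise, so that OLS is the BLUE. Fix a large integer $A$, and put $\ell=4AN$ and $m=\lfloor T/\ell\rfloor$. Then $m\to\infty$, $Nm/T\to1/(4A)$, and $m+1\le d$ eventually along the subsequence.

As regressors, take the indicators of $m$ consecutive blocks of length $\ell$, together with one more vector $\z$. The vector $\z$ equals $\sqrt{2/\ell}$ at the even times in $[1,\ell/2]$, equals $-\sqrt{2/\ell}$ at the even times in $(\ell/2,\ell]$, and vanishes elsewhere. Define $\z^\circ$ in the same way on the odd times. Both are unit vectors, orthogonal to each other and to the block indicators. We estimate the coefficient of $\z$.

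We have $\bar\g=\mb{e}_0-\bm{\eta}$, where $\eta_j=\tr(\mb{P}\mb{B}^j)/T$ and $|\bm{\eta}|_1\le(N+1)(m+1)/T\le1/A$. Differentiating (\ref{eq:chol}) shows that the derivative of $\W_N$ at $\mb{e}_0$, in the direction $\h$, is $-\sum_jh_j\mb{A}_j$. By [Wgt1] and Cauchy's inequality, $\W_N(\bar\g)=\I+\sum_j\eta_j\mb{A}_j+O(A^{-2})$ in operator norm. Hence
\[
\vp(\W_N(\bar\g))-\z=\M\sum_{j=0}^N\eta_j\mb{A}_j\z+O(A^{-2}).
\]
For even $j$, $\z^{\circ\top}\mb{A}_j\z=0$. For odd $j\le N$, direct counting gives $\eta_j=(m/T)(1-j/\ell)$ and $\z^{\circ\top}\mb{A}_j\z=2(1-3j/\ell)$. Taking the inner product with $\z^\circ$ yields
\[
\|\vp(\W_N(\bar\g))-\z\|\ge\frac{Nm}{T}\Big(1-\frac1A\Big)-\frac{C}{A^2}\ge\frac1{8A},
\]
for large $A$ and then large $T$. Lemma~\ref{lem:plug} applies once $1/A\le\kappa$. Thus FGLS differs from the BLUE by $o_{\PP}(1)$ plus a normal variable with standard deviation at least $1/(8A)$.
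\end{proof}

In practice, the order is chosen after looking at the data. The next result does not restrict how this is done. Its condition $\tau_{\hat N}=o_{\PP}(1)$ holds if $\hat N\to\infty$ in probability. It also holds if the errors are autoregressive of order $p$ and $\PP(\hat N\ge p)\to1$.

\begin{thm}\label{thm:data}
Fix a process satisfying [Err1], and suppose that $N(d+\log^2T)=o(T)$. Let $\hat N\in\{1,\dots,N\}$ be any random variable with $\tau_{\hat N}=o_{\PP}(1)$. Then both conclusions of Theorem~\ref{thm:iff}(a) hold with $\hat N$ in place of $N$.
\end{thm}

\begin{proof}
Write $\bm{\Phi}_n(\g)=\vp(\W_n(\g))$. We repeat the proof of Lemma~\ref{lem:plug} for all $n\le N$ at once. Step~2 applies to $\diag(\W_1,\dots,\W_N)$, whose order is at most $T^2$. Hence (\ref{eq:disc}) and (\ref{eq:final}) hold simultaneously in $n$, with probability tending to one.

Now let $F=(\bm{\Phi}_1,\dots,\bm{\Phi}_N)$. Give its range the norm $\sum_{n=1}^N\|\w_n-\w_{n-1}\|$, where $\w_0=\mb{0}$. By (\ref{eq:var}), $F$ is bounded in this norm, so (\ref{eq:coef}) holds. In (\ref{eq:binom}), use the seminorm $\max_n|\w_n^\top\bu|$. For an interval $I\subset\{1,\dots,N\}$, put $\w_I=\sum_{n\in I}(\w_n-\w_{n-1})$. The dyadic decomposition of Rademacher and Menshov gives
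\[
\max_n|\w_n^\top\bu|\le\sum_{0\le i\le\log_2N}\Big(\sum_{I\text{ dyadic},\,|I|=2^i}|\w_I^\top\bu|^2\Big)^{1/2}.
\]
Each inner sum is the average of $|(\sum_I\pm\w_I)^\top\bu|^2$ over all choices of signs. Also, $\|\sum_I\pm\w_I\|$ is at most the norm of $(\w_n)$. Thus (\ref{eq:vec}) holds with an extra factor $\log(2N)$, and
\[
\max_{n\le N}\big|[\bm{\Phi}_n(\hat{\bg})-\bm{\Phi}_n(\bar\g)]^\top\bu\big|=O_{\PP}\big(\sqrt{N/T}\log(2N)\big)=o_{\PP}(1).
\]

Given $\epsilon>0$, let $n_0$ be the least $n\ge1$ with $\tau_n\le\epsilon$. Then $\PP(\hat N\ge n_0)\to1$. On that event,
\[
\big|[\bm{\Phi}_{\hat N}(\bar\g)-\vp^*]^\top\bu\big|\le\big|[\bm{\Phi}_{n_0}(\bar\g)-\vp^*]^\top\bu\big|+\sum_{n=n_0+1}^N\big|[\bm{\Phi}_n(\bar\g)-\bm{\Phi}_{n-1}(\bar\g)]^\top\bu\big| .
\]
By Lemmas~\ref{lem:ar} and~\ref{lem:dec}, the right side has expectation at most $C(\epsilon+Nd/T)$. Since $\epsilon$ is arbitrary, efficiency follows. Finally,
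\[
\|\W_{\hat N}(\hat{\bg})-\bS^{-1}\|\le o_{\PP}(1)+C(\tau_{\hat N}+Nd/T)=o_{\PP}(1),
\]
and the normal limit follows as in Theorem~\ref{thm:iff}.
\end{proof}

\section{Discussions and remarks}

\subsection{Notes regarding the assumptions}

Assumption [Err1] is the linear process condition of \citet{Nguyen2019}, with uniform square integrability strengthened to a bounded fourth moment. The summability condition that Nguyen places on the working spectrum has the form of [Err2] with $s=1$. Under that condition on the errors, the minimax relative excess risk has order $T^{-2/3}+(d/T)^2$. Theorems~\ref{thm:rates}, \ref{thm:iff}, and~\ref{thm:data} do not use [Err2].

The only condition on the shape of the design is the leverage condition of \citet{Huber1973}. It is used only for the normal limit, and it follows from Grenander's conditions. Since our bounds are uniform in $\X$, they extend by conditioning to random regressors that are independent of the errors, whether stationary or not. Lagged responses are not covered.

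Three points remain open. Theorem~\ref{thm:iff} does not decide what happens when $N$ has order $T/\log T$ or larger. Theorem~\ref{thm:minimax} gives the order of the loss but not its constant. Finally, the order (\ref{eq:order}) depends on $s$ and $L$; Theorem~\ref{thm:data} gives efficiency without this knowledge, but we do not claim that it gives the optimal rate.

\subsection{Misspecified weights}

Lemma~\ref{lem:plug} does not require $\W(\bg)$ to be close to $\bS^{-1}$. Together with Lemma~\ref{lem:dec}, it shows that $\W(\hat{\bg})$ and $\W(\bg)$ give asymptotically equivalent estimators whenever [Wgt1] and [Wgt2] hold and $N(d+\log T)=o(T)$. Limit theorems for non-random misspecified weights therefore pass to their feasible versions. For Yule--Walker fits of fixed order, this extends the equivalence discussed by \citet{Amemiya1973} and \citet{Nguyen2019} to every design with $d=o(T)$.

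\subsection{Lag-window and frequency-domain estimators}

Let $k:[0,1]\to[-1,1]$ be continuous at zero, with $k(0)=1$. Put $\cT(\g)=\sum_{j=0}^Nk(j/N)g_j\mb{A}_j$. Define $\cT^\circ$ in the same way, with the cyclic shift in place of $\mb{B}$. The weight $\cT^\circ(\hat{\bg})^{-1}$ gives Hannan's frequency-domain estimator with a lag-window spectral estimate. Its infeasible version has weight $(\bS^\circ)^{-1}$, where $\bS^\circ$ is the circulant matrix with eigenvalue $2\pi f_u(2\pi t/T)$ at the frequency $2\pi t/T$.

\begin{cor}
Fix a process satisfying [Err1]. Suppose that $N\to\infty$ and $N(d+\log T)=o(T)$. Then the weight $\cT(\hat{\bg})^{-1}$ gives an efficient estimator. The estimates of $\bc^\top\bb$ with weights $\cT^\circ(\hat{\bg})^{-1}$ and $(\bS^\circ)^{-1}$ differ by $o_{\PP}(\sigma_{\bc})$.
\end{cor}

\begin{proof}
By dominated convergence, $\|\cT(\bg)-\bS\|\to0$ and $\|\cT^\circ(\bg)-\bS^\circ\|\to0$. The eigenvalues of $\bS$ and $\bS^\circ$ lie in $[L^{-2},L^2]$. A Neumann series then verifies [Wgt1] and [Wgt2] for both weights, when $T$ is large. Apply Lemma~\ref{lem:plug}, and note that $|\bar\g-\bg|_1\to0$ by Lemma~\ref{lem:dec}.
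\end{proof}

\section*{Appendix}

The first two lemmas are known; their sources are given at the end of the Appendix. For a square matrix $\mb{A}$ indexed by an interval of integers, put
\[
\|\mb{A}\|_{\cC}=\sum_{j\in\mathbb{Z}}\sup_t|A_{t,t-j}| .
\]
This is a Banach algebra norm. It dominates the operator norm and the absolute row sums.

\begin{lem}\label{lem:wiener}
Let $\mb{A}$ be indexed by $\mathbb{Z}$ or $\mathbb{N}$. If $\|\mb{A}\|_{\cC}<\infty$ and $\mb{A}$ is invertible on $\ell^2$, then $\|\mb{A}^{-1}\|_{\cC}<\infty$.
\end{lem}

\begin{lem}\label{lem:hyper}
Let $Y$ be a polynomial of degree at most $r$ in jointly normal variables, or a mean square limit of such polynomials. Then $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$ for $p\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such variables.
\end{lem}

\begin{lem}\label{lem:ar}
Assume [Err1], and let $1\le n\le N<T$. Then $\W_n$ satisfies [Wgt1] and [Wgt2] with $\cT=\bm{\Gamma}_N$, and with constants free of $n$, $N$, and $T$. On the ball of [Wgt1], $\|\W_n(\g)-\W_n(\bg)\|\le C|\g-\bg|_1$ and
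\begin{equation}
\sum_{m=n+1}^N\|\W_m(\g)-\W_{m-1}(\g)\|\le C(\tau_n+|\g-\bg|_1). \label{eq:var}
\end{equation}
Moreover, $\|\W_n(\bg)-\bS^{-1}\|\le C\tau_n$, $\|\bS^{-1}\|_{\cC}\le C$, and $\tau_0\le C$. Under [Err2], the constants depend only on $L$ and $s$, and $\tau_n\le Cn^{-s}$.
\end{lem}

\begin{proof}
In this proof, $\bg$ is the whole autocovariance sequence, and $\g$ is extended by $g_j=\gamma_j$ for $j>N$. Let $\mathcal{G}=\{\bg\}$. Under [Err2], let $\mathcal{G}$ instead be the set of all autocovariance sequences that satisfy [Err2] and $L^{-2}\le2\pi f_u\le L^2$. In both cases, $\mathcal{G}$ is compact in $\ell^1$.

Let $\bm{\Omega}(\g)=\diag(\bm{\Gamma}_0(\g),\bm{\Gamma}_1(\g),\dots)$. This matrix is linear in $\g$, with $\|\bm{\Omega}(\g)\|_{\cC}\le2|\g|_1$, and the spectrum of $\bm{\Omega}(\bg)$ lies in $[L^{-2},L^2]$. By Lemma~\ref{lem:wiener} and the continuity of inversion, $\{\bm{\Omega}(\bg)^{-1}:\bg\in\mathcal{G}\}$ is compact for $\|\cdot\|_{\cC}$. A Neumann series now shows that $\bm{\Omega}(\g)^{-1}$ is holomorphic, bounded, and Lipschitz in this norm on an $\ell^1$ ball of fixed radius about $\bg$.

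The number $v_{mi}$ lies on the $i$th subdiagonal of $\bm{\Omega}^{-1}$, and $v_{m0}(\bg)\ge L^{-2}$. On a smaller ball, therefore, $\mb{V}_n$, $\mb{D}_n^{-1}$, and $\W_n$ are holomorphic, bounded, and Lipschitz for $\|\cdot\|_{\cC}$. Since the numbers $v_{mm}$ lie on distinct subdiagonals,
\[
\tau_0\le C,\qquad\sum_{m>n}|v_{mm}(\g)|\le C(\tau_n+|\g-\bg|_1).
\]
Multiplication by $\bm{\Gamma}_m(\g)$ verifies Levinson's identity
\[
v_{m-1,i}=v_{mi}-(v_{mm}/v_{m0})\,v_{m,m-i},\qquad0\le i\le m,
\]
where $v_{m-1,m}=0$. It gives $\|\mb{V}_m-\mb{V}_{m-1}\|_{\cC}\le C|v_{mm}|$, and hence $\|\W_m-\W_{m-1}\|\le C|v_{mm}|$. This proves (\ref{eq:var}). The claims about $\bS^{-1}$ follow on taking $N=T-1$, because $\W_{T-1}(\bg)=\bS^{-1}$.

At $\g=\bg$, the fitted autoregression has spectral density $[2\pi v_{n0}|a_n(\omega)|^2]^{-1}$, where $a_n(\omega)=\sum_i(v_{ni}/v_{n0})\mathrm{e}^{-\iota i\omega}$. The Durbin--Levinson recursion gives
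\[
|a_n(\omega)|\ge\prod_{j=1}^n(1-|\alpha_j|)\ge\mathrm{e}^{-\tau_0}\prod_{j=1}^n(1-\alpha_j^2)=\frac{\mathrm{e}^{-\tau_0}}{v_{n0}\gamma_0}\ge\mathrm{e}^{-\tau_0}L^{-4}.
\]
The fitted density is thus bounded, so the eigenvalues of $\W_n(\bg)$ are bounded away from zero. This completes [Wgt1].

For $m\le N$, $\bm{\Gamma}_m$ is a submatrix of $\bm{\Gamma}_N$. If $\|\bm{\Gamma}_N(\g-\bg)\|$ is small enough, then $\|\bm{\Gamma}_m(\g)^{-1}-\bm{\Gamma}_m(\bg)^{-1}\|\le L^{-2}/2$ for all $m\le N$. The rows of $\mb{V}_n$ and the entries of $\mb{D}_n^{-1}$ are then holomorphic and bounded, so $\|\W_n(\g)\|\le C\|\mb{V}_n\|_{\mathrm F}^2\le CT$. This is [Wgt2].

Finally, assume [Err2], and put $[\mb{A}]_s=\sum_j|j|^s\sup_t|A_{t,t-j}|$. Since $|j_1+\dots+j_r|^s\le r^s\sum_i|j_i|^s$, any matrices $\mb{Z}_1,\dots,\mb{Z}_r$ satisfy
\[
[\mb{Z}_1\cdots\mb{Z}_r]_s\le r^s\sum_i[\mb{Z}_i]_s\prod_{l\ne i}\|\mb{Z}_l\|_{\cC}.
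\]
Write $\bm{\Omega}=\bm{\Omega}(\bg)$. By compactness, there is one bandwidth, valid for all of $\mathcal{G}$, such that the banded part $\mb{H}$ of $\bm{\Omega}^{-1}$ has $\|\I-\mb{H}\bm{\Omega}\|_{\cC}\le1/2$. Both $[\mb{H}]_s$ and $[\I-\mb{H}\bm{\Omega}]_s$ are bounded. The series $\bm{\Omega}^{-1}=\sum_{r\ge0}(\I-\mb{H}\bm{\Omega})^r\mb{H}$ then gives $[\bm{\Omega}^{-1}]_s\le C$. Hence $\sum_jj^s|\alpha_j|\le C$.
\end{proof}

For the remaining lemmas, put $\nu^2=\max(N+1,T^{1/4})$, and let $\bar E_t$ be $E_t1\{|E_t|\le\nu\}$ minus its mean. For Gaussian errors, let $\bar E_t=E_t$ instead.

\begin{lem}\label{lem:dec}
Assume [Err1] and $(N+1)d\le T/16$. Then $\mb{K}$ is invertible, and
\[
|\E\hat{\bg}-\bg|_1\le C\frac{Nd}T,\qquad|\E\check{\bg}-\bg|_1\le C\frac{Nd}T\sum_{j>N}|\gamma_j| .
\]
If $\hat\g$ is $\hat{\bg}$ or $\check{\bg}$, then $\hat\g-\E\hat\g=\bm{\xi}+\bm{\rho}$. Here $\E\|\bm{\rho}\|^2\le C/T$ and, for some non-random $\lambda_j\in[1,2]$,
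\begin{equation}
\xi_j=\frac{\lambda_j}{T}\sum_{a,b:\,b-a\ne j}\theta_a\theta_b\sum_{t=1}^{T-j}\bar E_{t-a}\bar E_{t+j-b}. \label{eq:xi}
\end{equation}
\end{lem}

\begin{proof}
Let $\mb{Q}_j=\mb{B}^j-\M\mb{B}^j\M=\mb{P}\mb{B}^j+\M\mb{B}^j\mb{P}$. Its nuclear norm and squared Frobenius norm are at most $2d$. Put $R_{jl}=\tr(\mb{Q}_j\mb{A}_l)/T$. The matrices $\mb{A}_l$ are orthogonal in the trace inner product, with $\|\mb{A}_l\|\le2$ and $\|\mb{A}_l\|_{\mathrm F}^2\le2T$. Therefore
\[
\E\hat\gamma_j=\Big(1-\frac jT\Big)\gamma_j-\sum_{l<T}R_{jl}\gamma_l,\qquad|R_{jl}|\le\frac{4d}T,\qquad\sum_lR_{jl}^2\le\frac{4d}T .
\]
In (\ref{eq:corr}), $\mb{K}=\bm{\Delta}-\mb{R}$, where $\bm{\Delta}=\diag(1-j/T)$ and $\mb{R}=(R_{jl})_{j,l\le N}$. The norms of $\mb{R}$ on $\ell^1$ and on $\ell^2$ are at most $1/4$, so those of $\mb{K}^{-1}$ are at most $2$. Both bias bounds follow.

We have $\bu=\bm{\Theta}(E_t)_{t\in\mathbb{Z}}$ for an operator $\bm{\Theta}$ of norm at most $L$. Independence and the fourth moment bound thus give, for any real matrix $\mb{A}$,
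\begin{equation}
\var(\bu^\top\mb{A}\bu)\le C\|\bm{\Theta}^\top\mb{A}\bm{\Theta}\|_{\mathrm F}^2\le C\|\mb{A}\|_{\mathrm F}^2 . \label{eq:quad}
\end{equation}

Consider $\hat{\bg}$, with $\lambda_j=1$. Then $\rho_j$ is the sum of three terms. The first is $-\bu^\top\mb{Q}_j\bu/T$, centered. By (\ref{eq:quad}), these terms contribute at most $C(N+1)d/T^2\le C/T$ to $\E\|\bm{\rho}\|^2$.

The second is $T^{-1}\sum_a\theta_a\theta_{a+j}\sum_{t=1}^{T-j}(E_{t-a}^2-1)$. Its $L^2$ norm is at most $CT^{-1/2}\sum_a|\theta_a\theta_{a+j}|$, and the squares of these bounds sum over $j$ to at most $C/T$.

The third is the truncation error, which vanishes for Gaussian errors. In general, $\E(E_t-\bar E_t)^2\le L/\nu^2$. For fixed $l\ne0$, the variables $E_tE_{t+l}-\bar E_t\bar E_{t+l}$ are centered and uncorrelated, with variances at most $C/\nu^2$. By Minkowski's inequality over $a$ and $b$, these terms contribute at most $C(N+1)/(T\nu^2)\le C/T$.

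For $\check{\bg}$, use $\mb{K}^{-1}=\bm{\Delta}^{-1}+\mb{K}^{-1}\mb{R}\bm{\Delta}^{-1}$. Applied to $\hat{\bg}-\E\hat{\bg}$, the first summand gives a decomposition of the required form, with $\lambda_j=(1-j/T)^{-1}$. By (\ref{eq:quad}),
\[
\var\Big(\sum_ja_j\hat\gamma_j\Big)\le CT^{-2}\Big\|\sum_ja_j\mb{B}^j\Big\|_{\mathrm F}^2\le CT^{-1}\sum_ja_j^2 .
\]
The second summand therefore gives a vector with expected squared norm at most $C\|\mb{R}\|_{\mathrm F}^2/T\le C/T$, which we add to $\bm{\rho}$.
\end{proof}

\begin{lem}\label{lem:moment}
Assume [Err1] and $N\log T\le T$, and fix $A\ge1$. For $J=(j_1,\dots,j_n)\in\{0,\dots,N\}^n$, put $\xi_J=\prod_i\xi_{j_i}$, with $\xi_j$ as in (\ref{eq:xi}). Let $\w_J$ and $\tilde\w_J$ be any non-random vectors in $\mathbb{C}^T$ of norm at most one. There is a constant $C$, depending only on $A$ and $L$, such that for large $T$ and $1\le n\le A\log T$,
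\[
\sum_J|\E\xi_J|\le\Big(\frac{CnN}{T}\Big)^{n/2},\qquad\sum_J\big|\E\big[\xi_J\,(\w_J^\top\bu)(\tilde\w_J^\top\bu)\big]\big|\le\Big(\frac{CnN}{T}\Big)^{n/2}.
\]
\end{lem}

\begin{proof}
We prove the second bound. The first follows by omitting the two marks defined below.

\emph{Reduction to graphs.} Expand every factor in the innovations. Since $\sum_i|\theta_i|\le L$, we may fix all of the filter indices, at the cost of a factor $C^n$. The $i$th factor of $\xi_J$ then supplies a pair of times $p_i\ne q_i$. The time $p_i$ lies in a fixed set of $T$ integers. The difference $q_i-p_i$ lies in a fixed set of $N+1$ integers, and it determines $j_i$. The two linear factors supply times $t$ and $t'$, which we call marks. After shifting the vectors and extending them by zero, we must bound
\begin{equation}
T^{-n}\sum|w_J(t)\tilde w_J(t')|\,\Big|\E\Big(E_tE_{t'}\prod_{i=1}^n\bar E_{p_i}\bar E_{q_i}\Big)\Big|, \label{eq:graphsum}
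\end{equation}
where the sum is over all $2n+2$ times.

Group the terms by the partition $\pi$ of the $2n+2$ positions that records which times are equal. By independence, only partitions without singletons contribute. A block of size two contributes a moment of modulus at most one. A block of size $m\ge3$ contributes at most $C^m\nu^{m-3}$. To see this, apply H\"older's inequality to three factors that include the untruncated ones, and bound the others by $2\nu$. For Gaussian errors, use $\E|E_t|^m\le m^{m/2}$ and $m\le\nu^2$ instead. Let $b(\pi)$ be the number of blocks of size at least three. The expectation in (\ref{eq:graphsum}) is then bounded by
\[
C^n\nu^{-b(\pi)}\prod_{\text{blocks}}\nu^{\text{size}-2}.
\]

\emph{The contribution of one partition.} Form the multigraph whose vertices are the blocks of $\pi$ and whose edges are the $n$ pairs. It has no loops. Consider a connected component with $v$ vertices, $e$ edges, and $\mu\in\{0,1,2\}$ marks. Following a spanning tree, we see that the relative positions of its vertices can be chosen in at most $(N+1)^{v-1}$ ways.

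Once the relative positions are chosen in every component, $J$ is determined, and so are $\w_J$ and $\tilde\w_J$. It remains to translate the components, which we allow to be done independently. If $\mu=0$, there are at most $T$ translations. If $\mu=1$, the moduli of the mark's coefficients sum over translations to at most $T^{1/2}$. If $\mu=2$, the products of the two moduli sum to at most one, by the Cauchy--Schwarz inequality.

Put $x=(N+1)/T$ and $y=\nu^2/T$, so that $x\le y\le1$. Apart from the overall factor $C^n\nu^{-b(\pi)}$, the component contributes at most
\[
T^{-e}\,T^{1-\mu/2}\,(N+1)^{v-1}\,\nu^{2e+\mu-2v}=x^{v-1}y^{e+\mu/2-v}.
\]
If $\mu=2$, this is at most $y^e$. If $\mu\le1$, the component has an edge, so $v\ge2$. Since $2e+\mu\ge2v$, we also have $e\ge2$, and the contribution is at most $xy^{e-2}$. Suppose that $\pi$ has $\ell$ components with $\mu\le1$. Then $\ell\le n/2$, and $\pi$ contributes at most
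\begin{equation}
C^n\nu^{-b(\pi)}x^\ell y^{n-2\ell}. \label{eq:onepart}
\end{equation}

\emph{Counting partitions.} Let $Z_m$ be the sum of $\nu^{-b(\pi)}$ over the partitions of $m\le2n+2$ points without singletons. For large $T$, we have $\sqrt m\le\log\nu$. For integers $b\ge0$ and $0\le i\le m$, it follows that
\[
b^i\le m^{i/2}\exp(ib/\sqrt m)\le m^{i/2}\nu^b .
\]
Choose the $i$ points that lie in large blocks, divide them into $b$ blocks, and pair the other points. This gives
\[
Z_m\le\sum_{i=0}^m\binom mi m^{(m-i)/2}\sum_{b\ge0}\frac{b^i}{b!}\nu^{-b}\le3\cdot2^mm^{m/2}.
\]
The partitions within a component with $e$ given edges and given marks therefore have total weight at most $C^{e+1}e!$.

The $\ell$ components with $\mu\le1$ can be ordered in $\ell!$ ways. Let $e_1,\dots,e_\ell$ be their numbers of edges, and put $e_0=n-\sum_{i\ge1}e_i$. There are at most $2^n$ choices of these numbers. For each choice, there are $n!/\prod_{i\ge0}e_i!$ allocations of the edges, and at most $(\ell+1)^2$ allocations of the marks. Hence the sum of $\nu^{-b(\pi)}$ over the partitions with a given $\ell$ is at most $C^nn!/\ell!\le C^nn^{n-\ell}$.

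By (\ref{eq:onepart}), the sum (\ref{eq:graphsum}) is now at most
\[
C^n\sum_{0\le\ell\le n/2}(nx)^\ell(ny)^{n-2\ell}.
\]
It suffices to check that $(ny)^2\le Cnx$. If $y=x$, this holds because $nx\le2A$. Otherwise $y=T^{-3/4}$, and $ny^2\le1/T\le x$ for large $T$.
\end{proof}

Lemma~\ref{lem:wiener} is due to \citet{Gohberg1989} and \citet{Baskakov1990}. The case of $\mathbb{N}$ follows from that of $\mathbb{Z}$ by adjoining an identity block. Lemma~\ref{lem:hyper} is Gaussian hypercontractivity; see \citet[Ch.~5]{Janson1997}. In Lemma~\ref{lem:ar}, the device of stacking finite sections comes from \citet{Grochenig2010}, and the summability of the partial autocorrelations is a theorem of \citet{Baxter1961}. The use of (\ref{eq:chol}) to bound the row and column sums of the weight follows \citet{Nguyen2019}.

\end{document}
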